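# Linear Convergence of a Matrix-Free Inexact Infeasible Interior Point Algorithm for Semidefinite Programs with a Strictly Complementary Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an inexact infeasible interior-point algorithm for semidefinite programming (SDP) whose number of inner steps per iteration stays bounded whenever a strictly complementary solution exists. Nondegeneracy, uniqueness and strict feasibility are not assumed. The algorithm uses the constraint map only through products, and is given bounds on the norms of this map and of one primal-dual solution. In exact arithmetic it finds an ϵ-solution in $O((n\kappa^3)^{1+\eta}+\kappa\ln(1/\epsilon))$ inner steps, for any fixed $\eta>0$. Here $n$ is the matrix order, and $\kappa$ is an error-bound constant, unknown to the algorithm, that is finite exactly when a strictly complementary solution exists. Without strict complementarity, $O(1/\epsilon)$ inner steps suffice. For each bound there are families of problems on which no deterministic algorithm restricted to such products does better by more than a constant factor. We also exhibit a problem with a strictly complementary solution on which ADMM converges sublinearly from some starting points.

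**Key Words.** semidefinite programming, inexact infeasible interior point method, conjugate gradient method, strict complementarity, degeneracy, linear convergence.

**AMS subject classifications.** 90C22, 90C51, 90C60, 65F10

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, and put $X\bullet Z=\mathrm{Tr}(X^TZ)$. A linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$, a vector $b$ and a matrix $C\in\mathcal S^n$ define the pair of semidefinite programs

$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ \mathcal A^*y+Z=C,\ Z\succeq0\}. \tag{1.1}$$

By a *solution* we mean a triple $(X,y,Z)$ satisfying

$$R(X,y,Z):=(C-\mathcal A^*y-Z,\ \mathcal AX-b)=0,\qquad XZ=0,\qquad X,Z\succeq0. \tag{1.2}$$

It is *strictly complementary* if $X+Z\succ0$. Our standing assumption is that the constraints have been scaled, and a number $\rho>0$ has been chosen, so that

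$$\|\mathcal A\|_2\le1,\qquad \|(X_*,y_*,Z_*)\|\le\rho\ \text{ for some solution }(X_*,y_*,Z_*). \tag{1.3}$$

An *ϵ-solution* is a triple with $X,Z\succeq0$, $\|R(X,y,Z)\|\le\epsilon\rho$ and $X\bullet Z\le\epsilon\rho^2$.

For large $m$, the Newton equations of an interior-point method have to be solved iteratively. Zhou and Toh [29] showed that one may leave residuals in the feasibility equations, provided that they decrease slightly faster than the infeasibility. Their algorithm takes $O(n^2\ln(1/\epsilon))$ iterations. Their analysis leaves open how many inner steps are needed to reach the tolerance.

This is the main obstacle to high accuracy. The condition number of the Schur complement matrix typically grows like $1/\mu$ or faster as the barrier parameter $\mu$ decreases [25]. The usual estimate for the conjugate gradient (CG) method then deteriorates, and one is left with finite termination after $m$ steps.

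Known ways of bounding the inner work need more than strict complementarity. Toh [24] obtained well-conditioned reduced augmented systems under primal and dual nondegeneracy. The analysis of the Newton-CG augmented Lagrangian method [28] also relies on nondegeneracy. Chiu and Zhang [7] treat low-rank problems under an injectivity condition, with a preconditioner that has to be factorized. Under strict complementarity, linear rates are known for the outer iterations of augmented Lagrangian methods [8] and spectral bundle methods [12], but each such iteration solves a conic subproblem.

First-order methods avoid linear systems, but meet a similar difficulty. For linear programming, restarted primal-dual methods converge linearly at an optimal rate [2]. For SDP the underlying error bound is only Hölderian [23], and the general complexity bounds are sublinear [27]. The same holds for the interior-point methods based on the alternating direction method of multipliers (ADMM) [17, 10]. Kang, Jiang and Yang [13] proved that ADMM converges locally linearly if *the solution to which it converges* is strictly complementary. We show in Section 7 that the mere existence of such a solution is not enough.

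In this paper we prove that its existence is enough for an inexact infeasible interior-point algorithm. Each iteration halves $\mu$. After an explicitly bounded initial stage, one Newton equation and $O(\kappa)$ CG steps suffice per iteration, apart from a sparse set of iterations that cost an extra factor $O(\ln(2n\kappa))$. This gives a global complexity bound, and the iterates converge linearly to a strictly complementary solution. No matrix of order $m$ is formed, and the working storage is $O(n^2+m)$. Strict complementarity holds generically [1], and it allows nonunique primal and dual solutions.

The proof exploits the tolerance of [29]. If complementarity is enforced exactly and all error is placed in the feasibility equations, the iterates lie within $O(\mu)$ of the affine hull of the solution set. Only movement along this affine hull is expensive. We show that the corresponding part of the residual, divided by $\mu$, changes by a summable amount. It therefore never has to be corrected.

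Section 2 introduces the path and its neighborhood and proves the error bound. Section 3 describes two inner procedures, and Section 4 estimates their progress. Section 5 contains the algorithm and the main theorem, whose key lemma is proved in Section 6. Section 7 gives the lower bounds, and Section 8 concludes.

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, also on product spaces, and $\langle\cdot,\cdot\rangle$ is the associated inner product. The operator norm is $\|\cdot\|_2$. All arithmetic, including eigenvalue decomposition, is exact.

## 2 A Regularized Infeasible Central Path and Its Neighborhood

Let $\mathcal E=\mathcal S^n\times\mathbb R^m$, with elements $w=(X,y)$. Any two triples, with residuals $R$ and $R'$, satisfy

$$\langle R-R',w-w'\rangle=-(X-X')\bullet(Z-Z'). \tag{2.1}$$

In particular $X\bullet Z'=X'\bullet Z=0$ for any two solutions, so the solution set is convex.

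To $\theta\in(0,1]$ and a point $w$ with $X\succ0$ we always attach

$$\mu=\theta\mu_0,\qquad \mu_0=\rho^2/n,\qquad Z=\mu X^{-1},\qquad R=R(X,y,Z).$$

Thus $XZ=\mu I$ and $X\bullet Z=\theta\rho^2$. Define

$$T_\theta(w)=R+\theta w. \tag{2.2}$$

This map is the gradient of $-\mu\ln\det X+\frac\theta2\|w\|^2$ plus a monotone affine map. Hence it is maximal monotone and strongly monotone with modulus $\theta$, and it has a unique zero (see the Appendix). These zeros form our central path. Regularized paths of this kind are studied in [16, 22, 9].

We measure residuals with the self-adjoint operator

$$M(X,y)=(2X+\mathcal A^*y,\ \mathcal AX+2y).$$

Put $[u,v]=\langle u,Mv\rangle$ and $|u|=[u,u]^{1/2}$. By (1.3) the spectrum of $M$ lies in $[1,3]$, so

$$\|u\|\le|u|\le\sqrt3\,\|u\|,\qquad \|Mu\|\le\sqrt3\,|u|.$$

The scaled residual and the neighborhood of the path are

$$\xi=\xi(\theta,w)=\theta^{-1}M^{-1}T_\theta(w),\qquad \mathcal N=\{(\theta,w):\ 0<\theta\le1,\ X\succ0,\ |\xi|\le2\rho\}. \tag{2.3}$$

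As in [29], the neighborhood allows errors of order $\theta\rho$ in both feasibility equations. It allows no error in $XZ=\mu I$. The algorithm will never apply $M^{-1}$.

**Lemma 2.1** *Let $(\theta,w)\in\mathcal N$, and let $(X^\circ,y^\circ,Z^\circ)$ be a solution of norm at most $2\rho$. Then*

$$X\bullet Z^\circ+X^\circ\bullet Z\le10\theta\rho^2,\qquad \|w\|\le7\rho,\qquad \|R\|\le7\theta\rho,\qquad \|Z\|\le16\rho.$$

**Proof.** We have $R=\theta(M\xi-w)$ and $\|M\xi\|\le4\rho$. By (2.1),

$$\begin{aligned}0\le X\bullet Z^\circ+X^\circ\bullet Z&=\theta\rho^2+\langle R,w-w^\circ\rangle\\&=\theta\Big(\rho^2+\tfrac14\|M\xi-w^\circ\|^2-\|w-\tfrac12(M\xi+w^\circ)\|^2\Big).\end{aligned}$$

Since $\|M\xi\pm w^\circ\|\le6\rho$, the first bound follows, and $\|w-\frac12(M\xi+w^\circ)\|\le\sqrt{10}\rho$. Hence $\|w\|$ and $\|M\xi-w\|$ are at most $7\rho$. Finally, $\|C\|\le2\rho$ by (1.3), and $\|Z\|\le\|C\|+\|y\|+\|R\|$. □

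Let $\mathcal L$ be the affine hull of the set of solutions. Our condition measure is

$$\kappa=\max\left\{1,\ \sup_{(\theta,w)\in\mathcal N}\frac{\mathrm{dist}((X,y,Z),\mathcal L)}{\theta\rho}\right\}. \tag{2.4}$$

It plays the role that the sharpness constant plays for linear programs in [2].

Suppose that a strictly complementary solution exists. By convexity there is one, $(X^\circ,y^\circ,Z^\circ)$, of norm at most $2\rho$. Put $\lambda=\lambda_{\min}(X^\circ+Z^\circ)$, so that $0<\lambda\le2\rho$. In a suitable orthonormal basis,

$$X^\circ=\begin{pmatrix}X^\circ_{11}&0\\0&0\end{pmatrix},\qquad Z^\circ=\begin{pmatrix}0&0\\0&Z^\circ_{22}\end{pmatrix},\qquad X^\circ_{11},\,Z^\circ_{22}\succeq\lambda I.$$

We partition all matrices in this way, and omit terms involving an empty block. Then

$$\mathcal L=\{R=0,\ X_{12}=0,\ X_{22}=0,\ Z_{11}=0,\ Z_{12}=0\}. \tag{2.5}$$

Indeed, every solution satisfies these equations, and every triple near $(X^\circ,y^\circ,Z^\circ)$ that satisfies them is a solution. Since the equations are linear, there is a constant $H\ge1$, depending only on $\mathcal A$ and the partition, such that all triples satisfy

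$$\mathrm{dist}((X,y,Z),\mathcal L)\le H\big(\|R\|+\|X_{22}\|+\|Z_{11}\|+\|X_{12}\|+\|Z_{12}\|\big). \tag{2.6}$$

The next result extends to $\mathcal N$ an estimate that Luo, Sturm and Zhang [19] proved on the feasible central path. The treatment of the off-diagonal blocks follows their idea.

**Theorem 2.1** *Under (1.3), $\kappa$ is finite if and only if a strictly complementary solution exists. In that case $\kappa=O(nH^2\rho^2/\lambda^2)$.*

**Proof.** Let $(\theta,w)\in\mathcal N$. Let $(\hat X,\hat y,\hat Z)$ be the point of $\mathcal L$ nearest to $(X,y,Z)$, at distance $d$.

First suppose that a strictly complementary solution exists. Lemma 2.1 gives $\mathrm{Tr}X_{22}+\mathrm{Tr}Z_{11}\le10\theta\rho^2/\lambda$, and so

$$e:=\|R\|+\|X_{22}\|+\|Z_{11}\|\le24\theta\rho^2/\lambda.$$

Because $XZ=\mu I$, the formula for the inverse of a block matrix gives

$$X_{11}^{-1}\preceq Z_{11}/\mu,\qquad Z_{22}^{-1}\preceq X_{22}/\mu. \tag{2.7}$$

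Thus the eigenvalues of $X_{11}$ and $Z_{22}$ lie in $[\lambda/(10n),16\rho]$. Put $\chi=160n\rho/\lambda$.

The off-diagonal block of $XZ=\mu I$ reads $X_{11}Z_{12}+X_{12}Z_{22}=0$. In bases that diagonalize $X_{11}$ and $Z_{22}$, each entry of $X_{12}$ is therefore the corresponding entry of $Z_{12}$ times a number in $[-\chi,-1/\chi]$. Hence

$$\max\{\|X_{12}\|^2,\|Z_{12}\|^2\}\le-\chi\,X_{12}\bullet Z_{12}.$$

On the other hand, (2.1) and (2.5) give

$$-2X_{12}\bullet Z_{12}=\langle R,w-\hat w\rangle+(X_{11}-\hat X_{11})\bullet Z_{11}+X_{22}\bullet(Z_{22}-\hat Z_{22})\le ed.$$

By (2.6),

$$d\le He+H\sqrt{2\chi ed}\le He+H^2\chi e+d/2.$$

So $d\le4H^2\chi e$, which proves the bound on $\kappa$.

Now suppose that no strictly complementary solution exists. Take a solution in the relative interior of the solution set, and a unit vector $q$ annihilated by both of its matrices. The linear functions $q^TXq$ and $q^TZq$ are nonnegative on the solution set and vanish at a relative interior point. Hence they vanish on $\mathcal L$. At a point of $\mathcal N$ we then have

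$$d^2\ge(q^TXq)^2+(q^TZq)^2\ge2\mu\,(q^TXq)(q^TX^{-1}q)\ge2\mu.$$

Since $\mathcal N$ contains the whole path, $\kappa=\infty$. □

## 3 Inexact Search Direction

Fix a target value $\theta$. For $v=(X,y)\in\mathcal E$, with $X$ not necessarily positive definite, let $J(v)=(X^+,y^+)$ solve

$$M(J(v)-v)+T_\theta(J(v))=0.$$

This system is block triangular. With $U=2X+\mathcal A^*y-C$, its solution is

$$X^+=\frac{U+\big(U^2+4(2+\theta)\mu I\big)^{1/2}}{2(2+\theta)}\succ0,\qquad y^+=\frac{2y+b-\mathcal A(2X^+-X)}{2+\theta}. \tag{3.1}$$

This is a step of the primal-dual method of [5], with the projection replaced by the smoothing function used in [6]. See [21] for related connections between splitting and interior-point methods. Put

$$G(v)=v-J(v)=\theta\,\xi(\theta,J(v)). \tag{3.2}$$

Thus the scaled residual of $J(v)$ is available at no extra cost, and finding the point of the path amounts to solving $G(v)=0$.

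Monotonicity of $T_\theta$ gives $[G(v)-G(v'),J(v)-J(v')]\ge0$, that is,

$$[G(v)-G(v'),v-v']\ge|G(v)-G(v')|^2. \tag{3.3}$$

Consequently $J$, $G$ and $I-2G$ are nonexpansive in the norm $|\cdot|$.

Given the current point $w$ and an integer $j\ge1$, each of the following procedures produces a trial point $w^+$. Adjoints with respect to $[\cdot,\cdot]$ are marked by $\dagger$.

**Procedure A** (one regularized Newton step).

- Let $B=G'(w)$. Starting from zero, apply $j$ steps of CG, in the inner product $[\cdot,\cdot]$, to
$$(B^\dagger B+j^{-2}I)\Delta=-B^\dagger G(w). \tag{3.4}$$
- With the resulting $\Delta$, return $w^+=J(w+\Delta)$.

**Procedure B** (Halpern iteration).

- Set $v_0=w$. For $i=0,\dots,j-1$, compute
$$v_{i+1}=\frac1{i+2}v_0+\frac{i+1}{i+2}\big(v_i-2G(v_i)\big).$$
- Return $w^+=J(v_j)$.

**Remark 1.** (a) Let $T'$ be the derivative of $T_\theta$ at $J(w)=(X^+,y^+)$. It is the usual augmented Newton matrix, regularized by $\theta I$. We have

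$$B=I-(M+T')^{-1}M,\qquad B^\dagger=I-(M+T')^{-T}M,$$

$$M+T'=\begin{pmatrix}(2+\theta)I+\mu\,(X^+)^{-1}\otimes(X^+)^{-1}&0\\2\mathcal A&(2+\theta)I\end{pmatrix}.$$

The leading block is inverted entrywise in an eigenbasis of $X^+$. Since $G$ is nonexpansive, (3.4) has condition number at most $1+j^2$.

(b) An *inner step* is one CG step or one evaluation of $J$. It requires $O(1)$ products with $\mathcal A$ and $\mathcal A^*$, at most one eigenvalue decomposition of order $n$, and $O(n^3+m)$ further operations.

(c) Procedure B provides global convergence. For linear programs, without the barrier, such an iteration appears in [18].

## 4 Length of the Inner Iteration

We compare each procedure with an arbitrary point, which need not solve the equation. It is essential that the residual of the comparison point enters with coefficient one.

**Lemma 4.1** *For every $h\in\mathcal E$, the direction $\Delta$ of Procedure A satisfies*

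$$\max\{|G(w)+B\Delta|,\ |\Delta|/j\}\le|G(w)+Bh|+2|h|/j.$$

**Proof.** Give $\mathcal E\times\mathcal E$ the product norm induced by $|\cdot|$. Put $\tilde Bh=(Bh,h/j)$ and $\tilde g=(G(w),0)$. Then (3.4) is the normal equation for minimizing $|\tilde g+\tilde B\Delta|$, and the spectrum of $\tilde B\tilde B^\dagger$ lies in $[0,2]$. By the minimization property of CG,

$$|\tilde g+\tilde B\Delta|\le|q(\tilde B\tilde B^\dagger)\tilde g|$$

for every polynomial $q$ of degree at most $j$ with $q(0)=1$. Choose

$$q(2\sin^2\phi)=\frac{\sin((2j+1)\phi)}{(2j+1)\sin\phi}.$$

On $[0,2]$ we have $|q(t)|\le1$ and $\sqrt t\,|q(t)|\le1/j$. Writing $\tilde g=(\tilde g+\tilde Bh)-\tilde Bh$, we obtain

$$|\tilde g+\tilde B\Delta|\le|\tilde g+\tilde Bh|+|h|/j\le|G(w)+Bh|+2|h|/j.\qquad\square$$

When $G(p)=0$, the next lemma gives the known rate of the Halpern iteration [15]. We use a potential function as in [11].

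**Lemma 4.2** *For every $p\in\mathcal E$, Procedure B satisfies*

$$|v_j-p|\le|w-p|+j|G(p)|,\qquad |G(v_j)|\le|G(p)|+|w-p|/j.$$

**Proof.** Put $D=|w-p|$, $e=|G(p)|$ and $g_i=G(v_i)$. Since $I-2G$ is nonexpansive,

$$|v_{i+1}-p|\le\frac D{i+2}+\frac{i+1}{i+2}\big(|v_i-p|+2e\big).$$

The first inequality follows by induction.

Let $E_i=(i+1)[g_i,v_0-v_i]-i(i+1)|g_i|^2$. The recursion can be written in the two forms

$$\begin{aligned}(i+1)(v_{i+1}-v_i)&=v_0-v_{i+1}-2(i+1)g_i,\\(i+2)(v_{i+1}-v_i)&=v_0-v_i-2(i+1)g_i.\end{aligned}$$

Pair the first with $(i+2)g_{i+1}$ and the second with $(i+1)g_i$, and subtract. This gives

$$E_{i+1}-E_i=(i+1)(i+2)\big([g_{i+1}-g_i,v_{i+1}-v_i]-|g_{i+1}-g_i|^2\big),$$

which is nonnegative by (3.3). Hence $E_j\ge E_0=0$. By monotonicity of $G$,

$$j|g_j|^2\le[g_j,v_0-v_j]\le[g_j,v_0-p]+[G(p),p-v_j]\le|g_j|D+e(D+je).$$

Thus $j(|g_j|^2-e^2)\le D(|g_j|+e)$, and the second inequality follows. □

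## 5 An Inexact Infeasible Interior Point Algorithm

**Algorithm.** Set $w_0=0$. For $k\ge1$ let $\theta_k=2^{-k}$ and

$$\gamma_k=\begin{cases}\dfrac12-\dfrac1{4\sqrt k}&\text{if }k\text{ is a perfect square},\\[1ex]1&\text{otherwise}.\end{cases}$$

For $k=1,2,\ldots$

- For $j=1,2,4,\ldots$, run Procedure A and then Procedure B, each from $w_{k-1}$ with target $\theta_k$. Stop at the first trial point $w^+$ that satisfies
$$|\xi(\theta_k,w^+)|\le\gamma_k\rho. \tag{5.1}$$
- Set $w_k=(X_k,y_k)=w^+$ and $Z_k=\theta_k\mu_0X_k^{-1}$. Denote the last value of $j$ by $j_k$.

Iteration $k$ takes $O(j_k)$ inner steps. We write $\xi_k=\xi(\theta_k,w_k)$.

**Remark 2.** In [29] each iteration receives its own term of a summable sequence of tolerances. Test (5.1) instead bounds the accumulated error, so unused tolerance remains available. The tighter tests at the squares create a reserve for all later iterations, without knowledge of $\kappa$.

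**Theorem 5.1** *Assume (1.3), and let $0<\epsilon\le1/2$.*

*(a) The algorithm is well defined. Iteration $\lceil\log_2(7/\epsilon)\rceil$ yields an ϵ-solution, after $O(1/\epsilon)$ inner steps in total.*

*(b) Suppose that a strictly complementary solution exists. Let $k_0$ be the least positive perfect square with $2^{k_0}\ge2^{36}n\kappa^3k_0^3$. Then for all $k>k_0$,*

$$j_k\le80\kappa\ \text{ if }k\text{ is not a square},\qquad j_k\le640\kappa k_0\ \text{ if }k\text{ is a square}. \tag{5.2}$$

*These bounds remain valid if only Procedure A is used after iteration $k_0$. The iterates converge to a strictly complementary solution, with error $O(2^{-k})$ for the given problem.*

*(c) Under the assumption of (b), an ϵ-solution is found within*

$$O\big((n\kappa^3)^{1+\eta}+\kappa\ln(1/\epsilon)\big)$$

*inner steps for every $\eta>0$. The implied constant depends only on $\eta$.*

Let $\mathcal K\subseteq\mathcal E$ consist of the $(X,y)$-components of differences of points of $\mathcal L$. Let $\Pi$ be the projector onto $\mathcal K$ that is orthogonal with respect to $[\cdot,\cdot]$. The theorem rests on the following lemma, which is proved in Section 6.

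**Lemma 5.1** *Suppose that a strictly complementary solution exists. Let $(\theta,w)\in\mathcal N$ with $|\xi|\le\rho$. Let $\ell\ge\kappa$, and assume that*

$$\delta:=3000\,n\kappa\ell^2\theta\le1.$$

*Let $w^+$ be produced from $w$ by either procedure, with target $\theta/2$ and $j\le\ell$. Put $\xi^+=\xi(\theta/2,w^+)$. Then*

$$|\xi^+|\le|\Pi\xi|+(20\kappa/j+\delta)\rho,\qquad |w^+-w|\le21\ell\theta\rho. \tag{5.3}$$

*If moreover $|\xi^+|\le2\rho$, then*

$$|\Pi\xi^+|\le|\Pi\xi|+\delta\rho. \tag{5.4}$$

**Proof of Theorem 5.1.** (a) Let $p$ be the zero of $T_{\theta_k}$, so that $G(p)=0$. By Lemma 2.1, $|w_{k-1}-p|\le14\sqrt3\rho\le25\rho$. By Lemma 4.2 and (3.2), Procedure B returns a point whose scaled residual is at most $25\rho/(\theta_kj)$. Since $\gamma_k\ge1/4$, we get

$$j_k\le2^{k+7}. \tag{5.5}$$

By Lemma 2.1, the iterate is an ϵ-solution once $7\theta_k\le\epsilon$. Summing (5.5) proves (a).

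(b) By Theorem 2.1, $\kappa$ is finite. Put $\ell=640\kappa k_0$ and $\delta_k=3000n\kappa\ell^2\theta_k$. The choice of $k_0$ gives

$$\sum_{k\ge k_0}\delta_k=6000\cdot640^2\,n\kappa^3k_0^2\,2^{-k_0}\le\frac1{16k_0}.$$

We prove by induction on $k\ge k_0$ that

$$|\Pi\xi_k|\le\Big(\gamma_{k_0}+\sum_{i=k_0}^{k-1}\delta_i\Big)\rho. \tag{5.6}$$

For $k=k_0$ this follows from (5.1). Assume it for $k$. By (5.3), every trial point of iteration $k+1$ with $j\le\ell$ satisfies

$$|\xi^+|\le\Big(\gamma_{k_0}+\frac1{16k_0}+\frac{20\kappa}j\Big)\rho.$$

We have $\gamma_{k_0}+1/(16k_0)\le1/2$. So if $k+1$ is not a square, such a point is accepted whenever $j\ge40\kappa$. If $k+1$ is a square, then

$$\gamma_{k+1}-\gamma_{k_0}\ge\frac1{4\sqrt{k_0}}-\frac1{4(\sqrt{k_0}+1)}\ge\frac1{8k_0},$$

and the point is accepted whenever $j\ge320\kappa k_0$. In both cases the first power of two reaching the threshold is at most $\ell$. This proves (5.2) for $k+1$, whether or not Procedure B is used. Applying (5.4) to the accepted point gives (5.6) for $k+1$.

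By (5.3), $|w_{k+1}-w_k|\le21\ell\rho\,2^{-k}$ for $k\ge k_0$. Together with the residual bound in Lemma 2.1, this shows that $(X_k,y_k,Z_k)$ converges to a solution with error $O(2^{-k})$. The proof of Theorem 2.1 showed that the blocks $X_{11}$ and $Z_{22}$ are uniformly positive definite on $\mathcal N$. Hence the limit is strictly complementary.

(c) Put $\bar k=\lceil\log_2(7/\epsilon)\rceil$. By (5.5) and (5.2), the number of inner steps is

$$O\big(2^{k_0}+\kappa\bar k+\kappa k_0\sqrt{\bar k}\big)=O(2^{k_0}+\kappa\bar k).$$

Here we used $2k_0\sqrt{\bar k}\le k_0^2+\bar k$ and $\kappa k_0^2\le2^{k_0}$. Consecutive squares near $k$ differ by $O(\sqrt k)$, so

$$k_0=\log_2(n\kappa^3)+O\big(\sqrt{\ln(2n\kappa^3)}\big).$$

Therefore $2^{k_0}=O((n\kappa^3)^{1+\eta})$. ∎

## 6 Proof of Lemma 5.1

In this section a strictly complementary solution exists, and matrices are partitioned as in Section 2. By (2.4), (2.5) and (2.7), every point of $\mathcal N$ satisfies

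$$X_{11},\,Z_{22}\succeq\beta I,\quad\text{where }\beta=\frac\rho{n\kappa},\qquad \|X_{12}\|\,\|Z_{12}\|\le\frac{(\kappa\theta\rho)^2}4. \tag{6.1}$$

The first lemma shows that a step of length $O(\theta)$ changes $\Pi\xi$ by only $O(\theta)$, although the definition of $\xi$ contains the factor $1/\theta$.

**Lemma 6.1** *Let $(\theta,w),(\theta',w')\in\mathcal N$ with $\theta'\le\theta$, and let $\xi,\xi'$ be their scaled residuals. Then*

$$|(I-\Pi)(w-w')|\le4\kappa\theta\rho, \tag{6.2}$$

$$|\Pi(\xi-\xi')|\le3n\kappa^2\big(|w-w'|+5\kappa\theta\rho\big). \tag{6.3}$$

**Proof.** In the norm $|\cdot|$, each of $w,w'$ is within $\sqrt3\kappa\theta\rho$ of the $(X,y)$-component of a point of $\mathcal L$. These two components differ by an element of $\mathcal K$, which proves (6.2).

Let $u=(u_X,u_y)\in\mathcal K$ with $|u|\le1$, and put $u_Z=-\mathcal A^*u_y$. Then $\mathcal Au_X=0$, the matrix $u_X$ is supported on block 11, and $u_Z$ is supported on block 22. Both matrices have norm at most one. From

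$$R=\big(-\mathcal A^*(y-y^\circ)-(Z-Z^\circ),\ \mathcal A(X-X^\circ)\big)$$

we get $\langle R,u\rangle=-Z\bullet u_X-X\bullet u_Z$. Hence

$$[\xi,u]=\langle w,u\rangle-\theta^{-1}Z\bullet u_X-\theta^{-1}X\bullet u_Z.$$

Subtract the same identity for $\xi'$ and maximize over $u$. This gives

$$|\Pi(\xi-\xi')|\le|w-w'|+\Big\|\frac{Z_{11}}\theta-\frac{Z'_{11}}{\theta'}\Big\|+\Big\|\frac{X_{22}}\theta-\frac{X'_{22}}{\theta'}\Big\|. \tag{6.4}$$

The diagonal blocks of $XZ=\mu I$ yield

$$\frac{Z_{11}}\theta=\mu_0X_{11}^{-1}-\frac{X_{11}^{-1}X_{12}Z_{12}^T}\theta,\qquad \frac{X_{22}}\theta=\mu_0Z_{22}^{-1}-\frac{X_{12}^TZ_{12}Z_{22}^{-1}}\theta.$$

By (6.1), each subtracted term has norm at most $n\kappa^3\theta\rho/4$. The same is true at the primed point.

On matrices bounded below by $\beta I$, the map $Y\mapsto\mu_0Y^{-1}$ has Lipschitz constant at most $\mu_0/\beta^2=n\kappa^2$. Also $\|Z-Z'\|\le\|y-y'\|+14\theta\rho$ by Lemma 2.1. So the right side of (6.4) is at most

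$$(1+2n\kappa^2)|w-w'|+(14n\kappa^2+n\kappa^3)\theta\rho,$$

and (6.3) follows. □

The point of the path at $\theta/2$ may be far from $w$, because the two can lie over different parts of the solution set. We therefore construct a comparison point over the same part.

**Lemma 6.2** *Let $(\theta,w)\in\mathcal N$ with $|\xi|\le\rho$ and $27n\kappa^3\theta<1$. Then there is a point $(\theta/2,w')\in\mathcal N$, with scaled residual $\xi'$, such that*

$$|w'-w|\le4\kappa\theta\rho,\qquad |\xi'|\le|\Pi\xi|+27n\kappa^3\theta\rho.$$

**Proof.** For $t\in[0,1]$ put $\theta(t)=(1-t/2)\theta$, and consider the equations

$$\Pi v=\Pi w,\qquad (I-\Pi)\,\xi(\theta(t),v)=(1-t)(I-\Pi)\xi. \tag{6.5}$$

With respect to $[\cdot,\cdot]$, the map $\xi(\theta(t),\cdot)$ is maximal monotone and strongly monotone with modulus $1/3$. Its domain is open and meets the affine set $\{v:\Pi v=\Pi w\}$ at $w$. By fact 2 of the Appendix, (6.5) has a unique solution $w(t)$, and $w(0)=w$.

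Since $w(t)-w(s)$ is orthogonal to $\mathcal K$, strong monotonicity and (6.5) give

$$|w(t)-w(s)|\le3\,\big|\xi(\theta(s),w(s))-\xi(\theta(t),w(s))+(s-t)\xi\big|.$$

The right side tends to zero as $t\to s$. Thus $w(t)$ and $\zeta(t):=\xi(\theta(t),w(t))$ are continuous.

Whenever $|\zeta(t)|\le2\rho$, Lemma 6.1 applies and yields

$$|w(t)-w|\le4\kappa\theta\rho,\qquad |\Pi(\zeta(t)-\xi)|\le27n\kappa^3\theta\rho<\rho.$$

Moreover,

$$\zeta(t)=\big(\Pi\xi+(1-t)(I-\Pi)\xi\big)+\Pi(\zeta(t)-\xi),$$

and the first term has norm at most $\rho$. So $|\zeta(t)|\le2\rho$ implies $|\zeta(t)|<2\rho$. Since $|\zeta(0)|\le\rho$, continuity shows that these estimates hold on all of $[0,1]$. Take $w'=w(1)$. □

**Lemma 6.3** *Let $(\theta,w)\in\mathcal N$ with $20n\kappa^2\theta\le1$. Define $G$ with target $\theta/2$, and let $B=G'(w)$. If $|h|\le\beta/8$, then*

$$|G(w+h)-G(w)-Bh|\le8|h|^2/\beta.$$

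**Proof.** At $v=w$, the matrix $U$ in (3.1) equals $2X-Z-R_d$, where $R_d$ is the first component of $R$. Its distance from $\mathrm{diag}(2X_{11},-Z_{22})$ is at most $(3\kappa+7)\theta\rho\le\beta/2$. By (6.1), its eigenvalues have modulus at least $\beta/2$.

Along the segment $w+th$, $0\le t\le1$, the derivative $\dot U$ is constant and $\|\dot U\|\le\sqrt3|h|\le\beta/4$. Hence the square root $S$ in (3.1) satisfies $S\succeq(\beta/4)I$ on this segment. Fact 3 of the Appendix gives $\|\dot S\|\le\|\dot U\|$.

Since $S^2-U^2$ is constant, differentiating twice gives

$$S\ddot S+\ddot SS=2(\dot U^2-\dot S^2).$$

It follows that $\|\ddot S\|\le8\|\dot U\|^2/\beta\le24|h|^2/\beta$. By (3.1), the first-order Taylor remainders of $X^+$ and $y^+$ each have norm at most $3|h|^2/\beta$. The lemma follows because $3\sqrt6<8$. □

**Proof of Lemma 5.1.** The condition $\delta\le1$ implies the hypotheses on $\theta$ in Lemmas 6.2 and 6.3. Take $w'$ and $\xi'$ from Lemma 6.2, and put $p=w'+\frac\theta2\xi'$. By the definition of $J$,

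$$J(p)=w',\qquad |G(p)|=\tfrac\theta2|\xi'|\le\theta\rho,\qquad |p-w|\le5\kappa\theta\rho.$$

For Procedure B, Lemma 4.2 gives $|\xi^+|\le|\xi'|+10\kappa\rho/j$. Since $J$ is nonexpansive,

$$|w^+-w|\le|v_j-p|+|w'-w|\le(9\kappa+j)\theta\rho.$$

With Lemma 6.2, these bounds imply (5.3).

For Procedure A, note that $12\ell\theta\rho\le\beta/8$. So Lemma 6.3 applies to $h=p-w$, and

$$r:=|G(w)+Bh|+\frac{2|h|}j\le\frac\theta2|\xi'|+200n\kappa^3\theta^2\rho+\frac{10\kappa\theta\rho}j.$$

Because $200n\kappa^3\theta\le1$, Lemma 4.1 gives

$$|\Delta|\le jr\le(2j+10\kappa)\theta\rho\le12\ell\theta\rho.$$

Hence Lemma 6.3 also applies to $\Delta$. Using Lemma 4.1 again,

$$\tfrac\theta2|\xi^+|=|G(w+\Delta)|\le r+1152\,n\kappa\ell^2\theta^2\rho.$$

By Lemma 6.2 and $\kappa\le\ell$,

$$|\xi^+|\le|\Pi\xi|+20\kappa\rho/j+(27+400+2304)\,n\kappa\ell^2\theta\rho.$$

Also $|w^+-w|\le|\Delta|+|w-p|+|w'-w|\le21\ell\theta\rho$. This proves (5.3).

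Finally, if $|\xi^+|\le2\rho$, then $(\theta/2,w^+)\in\mathcal N$. For either procedure, (6.3) gives

$$|\Pi(\xi^+-\xi)|\le78n\kappa^2\ell\theta\rho\le\delta\rho,$$

which proves (5.4). ∎

## 7 Two Lower Bounds

We first consider arbitrary deterministic algorithms that know $b$, $C$ and $\rho$, and access $\mathcal A$ only through products with $\mathcal A$ and $\mathcal A^*$. The proof embeds in an SDP a hard linear system of the type used by Nemirovsky [20].

**Theorem 7.1** *Let $K\ge2$ and $0<\epsilon\le1/(9K)$. There is a family of problems satisfying (1.3), with $\rho=2$, $\kappa\le23K$ and $n=O(\sqrt{K\ln(1/\epsilon)})$, with the following property. Any deterministic algorithm of the above kind that returns an ϵ-solution for every member uses, on some member, at least*

$$\frac{K-1}2\ln\frac1{3K\epsilon}-1$$

*products.*

**Proof.** Let $r$ be the least positive even integer with $r^2\ge2K\ln(1/\epsilon)$. Put

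$$n=2r,\qquad m=r^2,\qquad \alpha_\pm=\tfrac12(1\pm1/K),\qquad \tau=\alpha_-/\alpha_+.$$

Let $Q_0$ be the symmetric tridiagonal matrix of order $m$ with zero diagonal and off-diagonal entries $\alpha_+,\alpha_-,\alpha_+,\dots,\alpha_+$. It is $\alpha_+$ times an orthogonal matrix, plus a matrix of operator norm $\alpha_-$. So its singular values lie in $[1/K,1]$.

Put $b=\alpha_+\sqrt{1-\tau^2}\,e_1$ and $C=0$. For each orthogonal $V$ with $Ve_1=e_1$, set

$$Q=VQ_0V^T,\qquad \mathcal AX=Q\,\mathbf{vec}(W),$$

where $W$ is the upper right $r\times r$ block of $X$. Then $\|\mathcal A\|_2\le1$. The vector $Q_0^{-1}b$ has entry $\sqrt{1-\tau^2}(-\tau)^{i-1}$ in position $2i$, and zeros in the odd positions. Hence $\|Q^{-1}b\|\le1$.

The matrix $\mathcal A^*y$ has zero diagonal blocks. So the solutions are the triples $(X,0,0)$ with $X\succeq0$ and $\mathbf{vec}(W)=Q^{-1}b$. Taking $(WW^T)^{1/2}$ and $(W^TW)^{1/2}$ as diagonal blocks gives a solution of norm at most 2. Adding $I$ gives a positive definite one, so $\mathcal L=\{(X,0,0):\mathcal AX=b\}$.

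Consider a point of $\mathcal N$ with residual $R=(R_d,r_p)$. The distance from $X$ to $\{\mathcal AX=b\}$ is at most $\sqrt2K\|r_p\|$. The spectrum of $\mathcal A^*y$ is symmetric about zero and $Z\succeq0$, so $\|\mathcal A^*y\|\le\sqrt2\|R_d\|$. Hence $\|y\|\le2K\|R_d\|$ and $\|Z\|\le(1+\sqrt2)\|R_d\|$. The distance to $\mathcal L$ is therefore at most $\sqrt{10}K\|R\|$, and Lemma 2.1 gives $\kappa\le23K$.

Each product with $\mathcal A$ or $\mathcal A^*$ amounts to one product with $Q$. Suppose that an algorithm always uses at most $t$ products, where $t+1<\frac{K-1}2\ln\frac1{3K\epsilon}$. Then $m\ge2(t+1)+K$.

We choose the orthonormal columns $u_1=e_1,u_2,\dots$ of $V$ as the algorithm runs. At query $i$, choose $u_{2i}$ so that the query lies in the span of $u_1,\dots,u_{2i}$, and then choose any admissible $u_{2i+1}$. Since $Q_0$ is tridiagonal, these columns determine the answer. In the same way, arrange that the output $\mathbf{vec}(W)$ lies in the span of $u_1,\dots,u_{2t+2}$, and then complete $V$.

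Using $\tau^K\le e^{-2}$ and $\ln(1/\tau)\le2/(K-1)$, we find that the output satisfies

$$\|\mathcal AX-b\|\ge\frac1K\big(\tau^{2(t+1)}-\tau^m\big)^{1/2}\ge\frac{0.9\,\tau^{t+1}}K>2\epsilon.$$

So it is not an ϵ-solution. □

For $K=1/(9\epsilon)$ this lower bound has order $1/\epsilon$, which matches Theorem 5.1(a). For any $K$ and all sufficiently small ϵ it has order $K\ln(1/\epsilon)$. On the same family, Theorem 5.1(c) with $\eta=1/2$ then gives $O(K\ln(1/\epsilon))$, because its first term grows only like $(\ln(1/\epsilon))^{3/4}$.

Next we consider ADMM [26], with unit penalty parameter and unit step length. Let $P$ be the orthogonal projector onto the range of $\mathcal A^*$, and let $\mathcal A\bar X=b$. Write $U=U_+-U_-$ for the decomposition of a symmetric matrix into its positive and negative parts. In Douglas–Rachford form, ADMM is

$$U_{k+1}=U_k-F(U_k),\qquad F(U)=P(U_+-\bar X)-(I-P)(U_--C), \tag{7.1}$$

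with primal and dual matrices $U_+$ and $U_-$. The map $F$ is firmly nonexpansive [3]. Second-order behavior of ADMM near solutions that are not strictly complementary is studied in [14]. The following example shows that it can govern the entire run.

**Theorem 7.2** *There is an SDP with $n=6$ and $m=4$ that has a strictly complementary solution, and starting points for which (7.1) satisfies $\|F(U_k)\|=\Theta(k^{-2})$. From these points ADMM needs $\Omega(\epsilon^{-1/2})$ iterations to reach an ϵ-solution.*

**Proof.** Write $(a,s,q,c)$ for the matrix

$$\begin{pmatrix}a&s/\sqrt2&0\\s/\sqrt2&q&0\\0&0&c\end{pmatrix}.$$

These coordinates are orthonormal. Consider block diagonal matrices $X=(Y,Y')$ with $Y=(a,s,q,c)$ and $Y'=(a',s',q',c')$, and put $\sigma(Y,Y')=(Y',Y)$. The constraints are

$$a=1,\qquad q'=s+(c-1)/5,\qquad s'=-q,\qquad c'=-q/5.$$

They hold at $\bar X=(\bar Y,0)$, where $\bar Y=(1,0,0,1)$. Let $C=\sigma\bar X$. Iteration (7.1) preserves the block pattern, so we work in this eight-dimensional space.

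On the four-dimensional null space $L$ of the constraints we have $Y\bullet Y'=0$. By polarization, $\sigma L=L^\perp$. Thus $I-P=\sigma P\sigma$, and $Z$ is dual feasible exactly when $\sigma Z$ is primal feasible. For $c>1$, the choice

$$Y=(1,0,0,c),\qquad Y'=(0,0,(c-1)/5,0),\qquad Z=\sigma X$$

gives a strictly complementary solution.

If $U=(V,-V)$, then $U_+=(V_+,V_-)$ and $U_-=\sigma U_+$. Hence

$$F(U)=(I-\sigma)P(U_+-\bar X)=:(f(V),-f(V)),$$

and the iteration reduces to $V\mapsto V-f(V)$.

Now write $V=\bar Y+(a,s,q,c)$ with small increments, and let $O_3$ denote terms of third order. The smallest eigenvalue of $V$ is simple and equals $\nu=q-s^2/2+O_3$. Where $\nu<0$,

$$V_-=(0,\ qs,\ -q+s^2/2,\ 0)+O_3,\qquad V_+-\bar Y=(a,\ s+qs,\ s^2/2,\ c)+O_3. \tag{7.2}$$

The restriction of $f$ to this region extends analytically to a neighborhood of $\bar Y$. We work with the extension and check at the end that $\nu<0$ along the orbit.

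By (7.2), the kernel of $f'(\bar Y)$ is

$$E=\{(0,s,-x,5(x-s)):\ s,x\in\mathbb R\}.$$

The linear map $f'(\bar Y)$ is firmly nonexpansive, being a limit of derivatives at points with $\nu<0$. So its range is $E^\perp$, and $I-f'(\bar Y)$ is a strict contraction on $E^\perp$. By fact 4 of the Appendix, the iteration has a locally invariant $C^2$ manifold that is a graph over $E$ and is tangent to $E$ at $\bar Y$.

For $e=(0,e_s,e_q,e_c)\in E$, put $X_e=((0,e_s,0,e_c),(0,0,-e_q,0))$. Then $X_e\in L$ and $(I-\sigma)X_e=(e,-e)$. Therefore

$$f(V)\bullet e=-(U_+-\bar X)\bullet\sigma X_e=e_qs^2/2-e_sqs+O_3.$$

In the coordinates $(s,x)$, the Gram matrix of $E$ has diagonal entries $26$ and off-diagonal entries $-25$. So on the invariant manifold the iteration is

$$\begin{pmatrix}s^+\\x^+\end{pmatrix}=\begin{pmatrix}s\\x\end{pmatrix}+\frac1{51}\begin{pmatrix}26&25\\25&26\end{pmatrix}\begin{pmatrix}-xs\\s^2/2\end{pmatrix}+O_3.$$

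For $s>0$ and $u=x/s\in[1/2,3/4]$ this becomes

$$s^+=s-\frac{52u-25}{102}s^2+O(s^3),\qquad u^+=u+\frac{52u^2-75u+26}{102}s+O(s^2).$$

On this interval $1\le52u-25\le14$. The quadratic $52u^2-75u+26$ is positive at $1/2$ and negative at $3/4$. Hence the set $\{0<s\le\bar s,\ 1/2\le u\le3/4\}$ is invariant for small $\bar s$. On it $\nu=-x+O(s^2)<0$, so its orbits are orbits of (7.1).

Along such an orbit, $1/s_{k+1}-1/s_k$ lies between two positive constants. Thus $s_k=\Theta(1/k)$ and

$$\|F(U_k)\|=\|U_{k+1}-U_k\|=\Theta(k^{-2}).$$

Finally, for every $y$, the norm of $R(U_+,y,U_-)$ is at least a fixed positive multiple of $\|F(U)\|$. □

After scaling the constraints to meet (1.3), Theorem 5.1 solves this problem in $O(\ln(1/\epsilon))$ inner steps. The problem has no strictly feasible point, which that theorem permits.

## 8 Concluding Remarks

A feasibility tolerance proportional to the barrier parameter, of the kind studied in [29], can bound the inner work as well as the number of iterations. Combined with exact centering, it lets the algorithm ignore the directions along the solution set. Under strict complementarity the remaining problem has a bounded cost per digit, however degenerate the SDP is.

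The algorithm is not claimed to run in polynomial time, since $\kappa$ can be very large. The estimate of $\kappa$ in Theorem 2.1, the term $n\kappa^3$ and the numerical constants have not been optimized. Rounding errors have not been analyzed. When no strictly complementary solution exists, we prove only the bound $O(1/\epsilon)$. It would be interesting to find the best exponent of $1/\epsilon$ in terms of the singularity degree of [23].

## Appendix

The following standard facts are used above. All spaces are finite-dimensional.

1. The subdifferential of a closed proper convex function plus a monotone affine map is maximal monotone. A maximal monotone operator that is strongly monotone has exactly one zero [3].

2. Let $T$ be single-valued, maximal monotone and strongly monotone. If an affine set $\mathcal V$ meets the interior of the domain of $T$, there is exactly one $v\in\mathcal V$ for which $T(v)$ is orthogonal to all directions of $\mathcal V$. This follows from fact 1 and the sum theorem [3], applied to $T$ and the normal cone of $\mathcal V$.

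3. If $\varphi:\mathbb R\to\mathbb R$ is 1-Lipschitz, then $\|\varphi(U)-\varphi(V)\|\le\|U-V\|$ for symmetric $U,V$. Indeed, with orthonormal eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$, the square of the left side is $\sum_{i,j}(\varphi(a_i)-\varphi(b_j))^2(u_i^Tv_j)^2$.

4. Consider a $C^2$ map $(x,z)\mapsto(x+f_1(x,z),\ Dz+f_2(x,z))$ near the origin. Suppose that $D$ has spectral radius less than one, and that $f_1,f_2$ vanish at the origin together with their first derivatives. Then there is a locally invariant $C^2$ graph $z=h(x)$ with $h(0)=0$ and $h'(0)=0$ [4].
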